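\documentclass[letterpaper,11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\sg}{\mathsf{g}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}
\title[Stability of the overlap structure]{Stability of the overlap structure of the Sherrington--Kirkpatrick model under subextensive perturbations}
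\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary: 60K35, 82B44; Secondary: 82D30.}
\keywords{Spin glass, Stochastic stability, Ultrametricity, Ferromagnetic interaction, Linear response.}

\begin{abstract}
We prove that the Parisi description of the Sherrington--Kirkpatrick Gibbs measure survives every perturbation of the Hamiltonian that has size $o(N)$ and is independent of the disorder. At any positive temperature and any external field, the overlaps (their absolute values, at zero field) converge to the Ruelle cascade of the unperturbed Parisi measure. No symmetry or regularity is required of the perturbation, and the order $o(N)$ cannot be improved. At zero field, for instance, the spins may be confined to any deterministic set of $2^{N-o(N)}$ configurations. The theorem holds for all Gaussian mixed even $p$-spin models with a two-spin term or a non-zero field. For models with a two-spin term we give two applications. We determine the limiting overlap array in the presence of a Curie--Weiss interaction of any strength, including the ferromagnet--spin glass boundary and the mixed phase. We also show that linear response holds, with the Parisi susceptibility, for every field $N^{-1/2}\ll h\ll1$.
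\end{abstract}
\maketitle
\setcounter{tocdepth}{1}\tableofcontents

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}\label{sec:intro}
Parisi's solution of the Sherrington--Kirkpatrick (SK) model~\cite{SK75,MPV87} gives the limiting free energy, and it asserts that samples from the Gibbs measure are arranged in a random tree with an explicit law. The first statement is Talagrand's theorem~\cite{Tal06}. The second was proved for generic mixed models by Panchenko~\cite{Pan13a,Pan13b}, and recently for the SK model itself by Aronow and Lopatto~\cite{AL26a}.

Adding a term of size $o(N)$ to the Hamiltonian does not change the limiting free energy. It can, however, move the Gibbs measure onto configurations whose original total weight was as small as $e^{-N/\ln N}$. A limit theorem for the original measure carries no information about such configurations. One may therefore ask whether the tree belongs to the phase or only to one particular Hamiltonian. In physics the first alternative is postulated, for certain random perturbations, under the name of stochastic stability~\cite{AC98,FMPP99}.

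The question arises concretely in the work of Dey and Kang~\cite{DK26} on the SK model with ferromagnetic interaction (SKFI). They obtain the fluctuations of its free energy in the magnetized phase by comparing it with an SK model in an effective field. On the relevant configurations the two Hamiltonians differ by $o(N)$. Their comparison does not reach the Gibbs measure, so it does not see the ``mixed'' phase predicted in~\cite{Tou80}. They also point out that the zero-field susceptibility equals $1$ for every finite $N$, while the Parisi solution gives a smaller value when $N\to\infty$ first. Every field between these two orders of limits is a perturbation of size $o(N)$.

We show that the law of the tree is unchanged by \emph{all} perturbations of size $o(N)$ that are independent of the disorder (Theorem~\ref{thm:A}). We then deduce the overlap structure over the whole SKFI phase diagram (Theorem~\ref{thm:B}) and the response at all intermediate fields (Theorem~\ref{thm:C}).

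\subsection{The model}\label{subsec:model}
For $\sigma,\tau\in\Sigma_N:=\{-1,+1\}^N$ let $m(\sigma):=N^{-1}\sum_i\sigma_i$ and $R(\sigma,\tau):=N^{-1}\sum_i\sigma_i\tau_i$. Fix coefficients $\beta_p\ge0$, $p=2,4,\dots$, not all zero, with $\sum_p2^p\beta_p^2<\infty$. With i.i.d.\ standard Gaussian couplings, set
\begin{align*}
H_N(\sigma):=\sum_{p}\frac{\beta_p}{N^{(p-1)/2}}\sum_{i_1,\dots,i_p\le N}g_{i_1\dots i_p}\sigma_{i_1}\cdots\sigma_{i_p},
\qquad \xi(x):=\sum_p\beta_p^2x^p,
\end{align*}
so that $\E H_N(\sigma)H_N(\tau)=N\xi(R(\sigma,\tau))$. The SK model at inverse temperature $\beta$ is the case $\xi(x)=\beta^2x^2/2$. For $h\in\dR$ let
\begin{align*}
Z_N(h):=\sum_{\sigma}e^{H_N(\sigma)+hNm(\sigma)},\qquad G_N(\sigma):=Z_N(h)^{-1}e^{H_N(\sigma)+hNm(\sigma)}.
\end{align*}

A \emph{perturbation} is a function $V:\Sigma_N\to\dR\cup\{-\infty\}$ that is not identically $-\infty$. It may depend in any way on auxiliary randomness independent of the couplings. We also allow a mild dependence on the couplings. The set $\{V=-\infty\}$ must not depend on them, and changing finitely many of them by a vector of Euclidean norm $r$ must change each finite value of $V$ by at most $Lr$, for a deterministic $L=L(V)$. Thus $L=0$ when $V$ does not depend on the disorder, while $H_N$ itself has $L^2=N\xi(1)$. The perturbed Gibbs measure and the \emph{cost} of $V$ are
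\begin{align*}
G_N^V(\sigma)\propto e^{V(\sigma)}G_N(\sigma),\qquad \cC(V):=\E\KL\big(G_N^V\,\|\,G_N\big)+L(V)^2,
\end{align*}
where $\KL$ is relative entropy. A sequence $(V_N)$ is \emph{subextensive} if $\cC(V_N)=o(N)$. We write $\la\cdot\ra_V$ for the average over independent samples $\sigma^1,\sigma^2,\dots$ from $G_N^V$, we omit $V$ when it is zero, and we set $R_{ab}:=R(\sigma^a,\sigma^b)$.

\subsection{Limiting free energy and the Ruelle array}\label{subsec:parisi}
For a probability measure $\nu$ on $[0,1]$, let $\alpha_\nu(s):=\nu([0,s])$ and let $\Phi_\nu$ solve
\begin{align}\label{eq:PDE}
\partial_s\Phi_\nu+\frac{\xi''(s)}2\Big(\partial_x^2\Phi_\nu+\alpha_\nu(s)(\partial_x\Phi_\nu)^2\Big)=0,\qquad\Phi_\nu(1,x)=\ln(2\cosh x).
\end{align}
It is even and strictly convex in $x$, with bounded $x$-derivatives of every positive order~\cite{AC15a,JT16}. The Parisi functional $\cP(\nu,h):=\Phi_\nu(0,h)-\frac12\int_0^1s\xi''(s)\alpha_\nu(s)\,ds$ is weakly continuous in $\nu$. We use three known results.
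\begin{enumerate}[label=(F\arabic*)]
\item $F(h):=\lim_NN^{-1}\E\ln Z_N(h)=\min_\nu\cP(\nu,h)$, and the minimizer $\mu=\mu_h$, called the Parisi measure, is unique~\cite{Tal06,AC15b}.
\item Let $q_-:=\min\supp\mu$. If $h=0$, then $q_-=0$~\cite[Theorem~1]{AC15a}. If $h\ne0$, then $q_->0$, and for each $\eps>0$ the probability $\E G_N^{\otimes2}(R_{12}\le q_--\eps)$ is exponentially small in $N$; see~\cite[Section~14.10]{Tal11} and~\cite{Chen17}.
\item For any probability measure $\mu$ on $[0,1]$ there is exactly one law of an exchangeable positive semidefinite array $U=(U_{ab})_{a,b\ge1}$, with entries in $[0,1]$ and unit diagonal, that satisfies the Ghirlanda--Guerra identities~\cite{GG98}
\begin{align}\label{eq:GG}
\operatorname{Law}\big(U_{1,n+1}\,\big|\,(U_{ab})_{a,b\le n}\big)=\frac1n\Big(\mu+\sum_{c=2}^n\delta_{U_{1c}}\Big),\qquad n\ge1.
\end{align}
It is ultrametric, meaning that $U_{12}\ge U_{13}\wedge U_{23}$, and it is the overlap law of the Ruelle probability cascade of $\mu$; see~\cite{Pan13a} and~\cite[Chapter~2]{Pan13b}. We call $U$ the \emph{Ruelle array} of $\mu$.
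\end{enumerate}
For the Parisi measure we write
\begin{align*}
\alpha:=\alpha_\mu,\qquad\chi(q):=\int_q^1\alpha(s)\,ds=1-\int(s\vee q)\,d\mu(s).
\end{align*}
The value of $\chi(0)$ at $h=0$ is the \emph{Parisi susceptibility} $\chi_0:=1-\int s\,d\mu_0(s)>0$.

\subsection{Main results: stability and its consequences}\label{subsec:main}
Convergence of arrays is in the sense of finite-dimensional distributions, averaged over all the randomness.

\begin{thm}\label{thm:A}
Suppose that $\beta_2\ne0$ or $h\ne0$. Let $(V_N)$ be any subextensive sequence of perturbations, and let $U$ be the Ruelle array of $\mu=\mu_h$. The following hold under $\E\la\cdot\ra_{V_N}$.
\begin{enumerate}[label=\textup{\roman*)}]
\item \textup{(Ghirlanda--Guerra identities.)} For $n\ge1$, continuous $\psi:[0,1]\to\dR$, and arbitrary deterministic functions $f_N:\Sigma_N^n\to[-1,1]$,
\begin{align*}
\E\Big\la f_N(\sigma^1,\dots,\sigma^n)\Big(n\psi(|R_{1,n+1}|)-\sum_{c=2}^n\psi(|R_{1c}|)-\int\psi\,d\mu\Big)\Big\ra_{V_N}\longrightarrow0.
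\end{align*}
\item \textup{(Non-zero field.)} If $h\ne0$, then $(R_{ab})$ converges in law to $U$.
\item \textup{(Zero field.)} If $h=0$, then $(|R_{ab}|)$ converges in law to $U$, and every subsequential limit of $(R_{ab})$ has the form $(\eps_a\eps_bU_{ab})$ for some random signs $\eps_a$. If moreover $V_N(-\sigma)=V_N(\sigma)$, the signs may be taken i.i.d.\ uniform and independent of $U$.
\end{enumerate}
\end{thm}

\begin{cor}\label{cor:examples}
Suppose that $\beta_2\ne0$ or $h\ne0$. The conclusions of Theorem~\ref{thm:A} hold in each of the following cases.
\begin{enumerate}[label=\textup{\roman*)}]
\item $V_N$ is independent of the couplings and $\E\max_\sigma|V_N(\sigma)|=o(N)$.
\item $h=0$, and the spins are restricted to a deterministic set $A_N\subseteq\Sigma_N$ with $|A_N|\ge2^{N-o(N)}$.
\end{enumerate}
\end{cor}

In (ii) the set may be a slice of vanishing magnetization, a code of rate $1-o(1)$, or a set with no structure at all.

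\begin{rem}[Uniformity and sharpness]\label{rem:sharp}
Since the sequence in Theorem~\ref{thm:A} is arbitrary, every continuous function $f$ of finitely many entries satisfies
\begin{align*}
\lim_{\delta\downarrow0}\ \limsup_{N\to\infty}\ \sup_{V:\,\cC(V)\le\delta N}\big|\E\la f(|R|)\ra_V-\E f(U)\big|=0.
\end{align*}
So removing the perturbation commutes with the thermodynamic limit. The order $o(N)$ is optimal: at $h=0$, the perturbation $\delta Nm$ costs at most $2\delta N$ and produces the overlap law $\mu_\delta$, which differs from $\mu_0$ by (F2).
\end{rem}

The SKFI model with coupling $\gamma>0$ has Hamiltonian $H_N(\sigma)+\frac{\gamma N}2m(\sigma)^2$. Chen~\cite{Chen14} proved that its limiting free energy is
\begin{align}\label{eq:chen}
\max_{u\in[-1,1]}\big\{F(\gamma u)-\gamma u^2/2\big\},
\end{align}
and that the distance from $m(\sigma)$ to the set $\Omega(\gamma)$ of maximizers tends to zero in probability (see also~\cite[Lemma~4.5]{Pei26a}).

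\begin{thm}\label{thm:B}
Suppose that $\beta_2\ne0$, and let $\gamma>0$. Then $\Omega(\gamma)=\{-m_\gamma,m_\gamma\}$ for some $m_\gamma\ge0$, and $m_\gamma>0$ if and only if $\gamma>1/\chi_0$. The overlap array of the SKFI model converges in law to $(\eps_a\eps_bU_{ab})$, where $U$ is the Ruelle array of $\mu_{\gamma m_\gamma}$ and the $\eps_a$ are i.i.d.\ uniform signs independent of $U$.
\end{thm}

\begin{thm}\label{thm:C}
Suppose that $\beta_2\ne0$. Let $0\ne h_N\to0$, and set $\Lambda_N:=\ln Z_N(h_N)-\ln Z_N(0)$.
\begin{enumerate}[label=\textup{\roman*)}]
\item If $Nh_N^2\to\infty$, then $\Lambda_N/(Nh_N^2)\to\chi_0/2$ in $L^1$. For a Gibbs sample $\sigma$ at field $h_N$, we have $m(\sigma)/h_N\to\chi_0$ in probability.
\item If $Nh_N^2\to0$, then $\E\Lambda_N/(Nh_N^2)\to1/2$.
\end{enumerate}
\end{thm}

Part (ii) is elementary. Together with (i), it shows that the whole change of susceptibility discussed in~\cite[Remark~1.3]{DK26} takes place at the scale $h\asymp N^{-1/2}$. Letting $h_N$ tend to zero slowly in (i) gives
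\begin{align}\label{eq:macro}
\lim_{h\to0}2h^{-2}\big(F(h)-F(0)\big)=\chi_0.
\end{align}

\begin{rem}[The mixed phase]\label{rem:mixed}
For the SK model the limit~\eqref{eq:macro} is known to be $\min(1,1/\beta)$~\cite{DK26,Lop26b,Pei26a}, and the ferromagnetic boundary is $\gamma=\max(1,\beta)$. Theorem~\ref{thm:B} shows that the overlap array is that of the zero-field model up to and on this boundary. Beyond it, $|R_{12}|$ concentrates exactly when $\mu_{\gamma m_\gamma}$ is a point mass. By~\cite{Ton02,Lop26a} this is the de Almeida--Thouless condition at field $\gamma m_\gamma$. Where that condition fails, the Gibbs measure is magnetized and has a non-trivial Ruelle cascade. This is the mixed phase of~\cite{Tou80}.
\end{rem}

\begin{rem}[What is not covered]
We do not treat zero temperature or the case $\beta_2=h=0$, and we obtain no rate of convergence.
\end{rem}

\subsection{Related results}\label{subsec:related}
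\textbf{The unperturbed model.} The closest earlier result is~\cite[Theorem~1.2]{AL26a}, which identifies the limiting array for $V_N=0$. It covers all even mixtures, including the case $\beta_2=h=0$. Its proof first determines empirical averages of several replicas from their overlaps, using interpolation bounds, and then integrates by parts to obtain~\eqref{eq:GG}. We follow that general plan with different observables. The argument of~\cite{AL26a} removes and restores one spin and uses the exchangeability of the sites, and neither step is available for a general $V_N$. Our proof does not use the results of~\cite{AL26a}, so it also gives a short new proof of their convergence theorem when $\beta_2\ne0$ or $h\ne0$.

\textbf{Stochastic stability.} The notion goes back to Aizenman and Contucci~\cite{AC98}. Franz, M\'ezard, Parisi and Peliti~\cite{FMPP99} assume that the overlap law, modulo symmetries, is continuous under small random $p$-spin perturbations. They use this to relate it to response functions. Remark~\ref{rem:sharp} proves this equilibrium continuity for our models, uniformly over perturbations. The usual rigorous method~\cite[Chapter~3]{Pan13b} instead designs one Gaussian perturbation that forces the Ghirlanda--Guerra identities for most values of its parameters.

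\textbf{SKFI model and weak fields.} Chen~\cite{Chen14} proved the Ghirlanda--Guerra identities for the SKFI model with a centered Gaussian field, on a dense set of mixtures. Dey and Wu~\cite{DW23} treat vanishing fields at high temperature. Pei~\cite{Pei26a}, using Lopatto's description of $\mu_0$~\cite{Lop26b}, located the ferromagnetic boundary of the SK model, and in~\cite{Pei26b} found the next term of $F(h)$ at $h=0$. In those two results $N\to\infty$ precedes $h\to0$.

\textbf{Tools.} The conditional law of the disorder given the spins is uniformly log-concave. This observation is used by Aronow and Lopatto in~\cite{AL26b}. The two-replica interpolation in Section~\ref{subsec:ident} is that of Guerra and Talagrand~\cite{Gue03,Tal06}, in the cascade form of~\cite{PT07}. In replica language, the functions $\varphi_k$ below are the entries of the powers of Parisi's matrix, whose eigenvalues are the numbers $\chi(q)$~\cite{MP91}.

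\subsection{Organization and notation}
Section~\ref{sec:stab} states three lemmas and deduces Theorem~\ref{thm:A} and Corollary~\ref{cor:examples}. Section~\ref{sec:lemmas} proves the lemmas. Section~\ref{sec:response} proves Theorem~\ref{thm:C}, and Section~\ref{sec:SKFI} proves Theorem~\ref{thm:B}. Constants $C,c>0$ never depend on $N$. We write $|\cdot|$ for the Euclidean or Hilbert--Schmidt norm and $\|\cdot\|$ for the operator norm.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Stability: proof of Theorem~\ref{thm:A}}\label{sec:stab}

\subsection{Setting and outline of the proof}\label{subsec:setting}
We study bilinear forms in two replicas whose matrix is a polynomial in the disorder. Outside an exponentially unlikely event, each such form is a deterministic function of the overlap. A subextensive perturbation therefore cannot change that function. Gaussian integration by parts turns each form into one Ghirlanda--Guerra identity. Finally we compute the functions, and find that these identities imply all the others.

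The convex function $F$ is touched from above at $h$ by the smooth function $\cP(\mu_h,\cdot)$. So it is differentiable there, and $m_*:=F'(h)=\partial_x\Phi_\mu(0,h)$ vanishes exactly when $h=0$. Take $p=2$ if $\beta_2\ne0$, and otherwise fix any $p$ with $\beta_p\ne0$. With the convention $0^0=1$, our hypothesis gives
\begin{align*}
\lambda:=\sqrt2\,\beta_p\,m_*^{p-2}\ne0.
\end{align*}
Define
\begin{align*}
\hat g_{ij}:=N^{-(p-2)/2}\sum_{i_3,\dots,i_p}g_{iji_3\dots i_p},\qquad W:=\frac{\hat g+\hat g^{\mathsf T}}{\sqrt{2N}}.
\end{align*}
The $\hat g_{ij}$ are i.i.d.\ standard Gaussians, so $W$ is a GOE matrix. In the SK model, $H_N(\sigma)=\frac\beta2\sigma^{\mathsf T}W\sigma$ and $\lambda=\beta$. Let $P_{-1}=0$, $P_0=1$ and $P_{k+1}(x)=xP_k(x)-P_{k-1}(x)$ be the orthogonal polynomials of the semicircle law. Our forms are
\begin{align*}
T_k^{ab}:=\frac1{\lambda^kN}\,(\sigma^a)^{\mathsf T}P_k(W)\,\sigma^b,\qquad k\ge0.
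\end{align*}
Note that $T_0^{ab}=R_{ab}$, and that $|T_k^{ab}|\le\lambda^{-k}\|P_k(W)\|$, whose moments are bounded in $N$.

We also need perturbations of $\ell\in\{1,2\}$ copies of the system. They and their cost are defined as in Section~\ref{subsec:model}, with $\Sigma_N^\ell$ and $G_N^{\otimes\ell}$ in place of $\Sigma_N$ and $G_N$. We list the components of successive samples as $\sigma^1,\sigma^2,\dots$, so that the first $n$ samples consist of $\sigma^1,\dots,\sigma^{n\ell}$.

Given an infinite set $\cN$ of system sizes, let $\cK$ be the set of $q\in[-1,1]$ for which there are $q_N\to q$, along an infinite subset of $\cN$, with
\begin{align}\label{eq:cheap}
\E\ln G_N^{\otimes2}(R_{12}=q_N)=o(N).
\end{align}
A diagonal argument shows that $\cK$ is closed. If $h=0$, then $\cK=-\cK$. If $h\ne0$, then $\cK\subseteq[q_-,1]$ by (F2) and Jensen's inequality.

\begin{lem}\label{lem:rigid}
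Every infinite set of system sizes has an infinite subset $\cN$ with the following property. There are continuous functions $\phi_k:[-1,1]\to\dR$ and constants $d_k$, with $\phi_0(s)=s$ and $d_0=1$, such that
\begin{align*}
\E\Big\la|T_k^{ab}-\phi_k(R_{ab})|+|T_k^{aa}-d_k|+|m(\sigma^a)-m_*|+\dist(R_{ab},\cK)\Big\ra_{V_N}\longrightarrow0
\end{align*}
for all $k\ge0$ and $a\ne b$, and for every subextensive sequence of perturbations of $\ell$ copies indexed by an infinite subset of $\cN$. In particular $\cK\ne\emptyset$. If $h=0$, each $\phi_k$ is odd.
\end{lem}

The point is that $\phi_k$ and $d_k$ do not depend on the perturbation. In the next two lemmas $\cN$ is fixed as in Lemma~\ref{lem:rigid}.

\begin{lem}\label{lem:IBP}
Let $(V_N)$ be as in Lemma~\ref{lem:rigid}. Let $n\ge1$, $a,b\le n\ell$ and $k\ge0$, and let $f_N:\Sigma_N^{n\ell}\to[-1,1]$ be deterministic. Then
\begin{align*}
\E\big\la f_N\,T_{k+1}^{ab}\big\ra_{V_N}=\E\Big\la f_N\Big(\sum_{c=1}^{n\ell}T_k^{ac}R_{cb}-n\sum_{c=n\ell+1}^{(n+1)\ell}T_k^{ac}R_{cb}\Big)\Big\ra_{V_N}+o(1).
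\end{align*}
\end{lem}

For $q\in[0,1]$ set
\begin{align*}
\varphi_k(q):=(k+1)\int_0^q\chi(s)^k\,ds,\qquad\varphi_k(-q):=-\varphi_k(q).
\end{align*}
These functions satisfy
\begin{align}\label{eq:rec}
\varphi_{k+1}(q)=q\varphi_k(1)+\chi(q)\varphi_k(q)-\int\varphi_k(s)(s\wedge q)\,d\mu(s),\qquad q\in[0,1].
\end{align}
Indeed, both sides vanish at $0$. For almost every $q$ the right side has derivative $\chi(q)\varphi_k'(q)+\int_q^1\alpha\varphi_k'\,ds=(k+2)\chi(q)^{k+1}$.

\begin{lem}\label{lem:ident}
For every $k\ge0$ we have $\phi_k=\varphi_k$ on $\cK$, and $d_k=\varphi_k(1)$.
\end{lem}

\subsection{Proof of Theorem~\ref{thm:A}}
\begin{proof}[Proof of Theorem~\ref{thm:A}, assuming Lemmas~\ref{lem:rigid}--\ref{lem:ident}]
It suffices to show that every subsequence has a further subsequence along which the conclusions hold. So we work along a set $\cN$ from Lemma~\ref{lem:rigid}, and we assume that the overlap array converges in law. We denote the limit again by $(R_{ab})$.

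\emph{The identities.} Let $\psi_k(s):=s\varphi_k(s)$, an even function. Equation~\eqref{eq:rec} at $q=1$ gives $d_k-d_{k+1}=\int\psi_k\,d\mu$. Apply Lemma~\ref{lem:IBP} with $\ell=a=b=1$, and substitute Lemmas~\ref{lem:rigid} and~\ref{lem:ident}. We obtain
\begin{align*}
d_{k+1}\E\la f_N\ra_{V_N}=\E\Big\la f_N\Big(d_k+\sum_{c=2}^n\psi_k(R_{1c})-n\psi_k(R_{1,n+1})\Big)\Big\ra_{V_N}+o(1).
\end{align*}
This is (i) for $\psi=\psi_k$. Part (i) is trivial for $\psi=1$. The limiting absolute overlaps and the support of $\mu$ lie in $[q_-,1]$. So it remains to show that $1,\psi_0,\psi_1,\dots$ span a dense subspace of $C([q_-,1])$.

Let $\kappa$ be a finite signed measure on $[q_-,1]$ that annihilates all these functions, and put $K(r):=\int_{(r,1]}s\,d\kappa(s)$. By Fubini's theorem, $\int_0^1\chi(r)^kK(r)\,dr=0$ for every $k$. Hence $\int_0^1u(\chi(r))K(r)\,dr=0$ for every continuous $u$. The function $\chi$ is constant on $[0,q_-]$ and strictly decreasing on $[q_-,1]$. So every continuous function on $[0,1]$ that vanishes on $[0,q_-]$ has the form $u\circ\chi$. As $K$ is right-continuous, it vanishes on $[q_-,1)$. Therefore $\kappa$ vanishes on $(q_-,1]$. Its total mass is zero, so $\kappa=0$. The Hahn--Banach theorem now gives the density, and (i) follows.

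\emph{The absolute overlaps.} The array $(R_{ab}^2)$ is exchangeable, and it is positive semidefinite by the Schur product theorem. By (i) it satisfies~\eqref{eq:GG} for the image of $\mu$ under $s\mapsto s^2$. The same is true of $(U_{ab}^2)$. By (F3), $(|R_{ab}|)$ has the law of $U$. If $h\ne0$, then $R_{ab}\ge q_->0$, which proves (ii).

\emph{The signs.} Apply Lemma~\ref{lem:IBP} with $\ell=1$, $n=2$, $(a,b)=(1,2)$, $k=0$ and $f_N=R_{12}$. In the limit,
\begin{align}\label{eq:triple}
2\E R_{12}R_{13}R_{23}=\int q\big(2q-\varphi_1(q)\big)\,d\mu(q).
\end{align}
On the event $U_{12}=q$, ultrametricity gives $U_{13}U_{23}=U_{13}(U_{13}\wedge q)+q(U_{23}-q)_+$. Hence~\eqref{eq:GG} and~\eqref{eq:rec} give
\begin{align*}
2\E[U_{13}U_{23}\mid U_{12}=q]=q^2+\int s(s\wedge q)\,d\mu(s)+q\big(1-q-\chi(q)\big)=2q-\varphi_1(q).
\end{align*}
Comparing with~\eqref{eq:triple}, we find $\E R_{12}R_{13}R_{23}=\E|R_{12}R_{13}R_{23}|$. Thus all such triple products are almost surely non-negative.

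By ultrametricity, $R_{ab}\ne0$ is an equivalence relation on the indices. Let $\eps_a$ be the sign of $R_{ac}$, where $c$ is the least index equivalent to $a$. Then $R_{ab}=\eps_a\eps_b|R_{ab}|$ for all $a,b$. If $h=0$ and $V_N$ is even, multiplying the replicas by independent uniform signs does not change their law. This proves (iii).
\end{proof}

\subsection{Proof of Corollary~\ref{cor:examples}}
We first record a fact that is also used below. For a non-empty deterministic $B\subseteq\Sigma_N^\ell$, the quantity $\ln G_N^{\otimes\ell}(B)$ is $C\sqrt N$-Lipschitz in the couplings. By Gaussian concentration, for each $c>0$ there is $c'>0$ such that
\begin{align}\label{eq:conc}
\E\ln G_N^{\otimes\ell}(B)\le-cN\quad\Longrightarrow\quad\E G_N^{\otimes\ell}(B)\le2e^{-c'N}.
\end{align}

\begin{proof}[Proof of Corollary~\ref{cor:examples}]
In both cases $L=0$, and $\KL(G_N^V\|G_N)=\la V\ra_V-\ln\la e^V\ra$. This is at most $2\max|V|$, which proves (i). In (ii), take $V_N=0$ on $A_N$ and $-\infty$ elsewhere. The cost is $-\E\ln G_N(A_N)$. At $h=0$ the measure $\E G_N$ is uniform by gauge symmetry, so $\E G_N(A_N)=e^{-o(N)}$. By~\eqref{eq:conc} the cost is $o(N)$.
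\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The bilinear forms: proofs of Lemmas~\ref{lem:rigid}--\ref{lem:ident}}\label{sec:lemmas}

\subsection{Proof of Lemma~\ref{lem:rigid}}
\begin{proof}
\emph{Reduction to the unperturbed model.} Let $\mathbb Q$ be the joint law of the couplings and two independent samples $\sigma,\tau$ from $G_N$. Call an event \emph{negligible} if its $\mathbb Q$-probability is at most $Ce^{-cN}$. Let $\mathbb Q'$ be the law of the couplings and $(\sigma^a,\sigma^b)$ under $\E\la\cdot\ra_{V_N}$. These two configurations come from at most two samples, so $\KL(\mathbb Q'\|\mathbb Q)\le2\cC(V_N)=o(N)$. The entropy inequality
\begin{align*}
\mathbb Q'(B)\le\frac{\KL(\mathbb Q'\|\mathbb Q)+\ln2}{-\ln\mathbb Q(B)}
\end{align*}
shows that negligible events have $\mathbb Q'$-probability $o(1)$. The four errors in the lemma have bounded second moments, since $W$ is a GOE matrix under $\mathbb Q'$ as well. So it suffices to show, for each $\eps>0$, that each of them exceeds $\eps$ only on a negligible event.

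\emph{Magnetization and overlap.} For $\eta>0$,
\begin{align*}
N^{-1}\E\ln G_N(m\ge m_*+\eps)\le F(h+\eta)-F(h)-\eta(m_*+\eps)+o(1).
\end{align*}
The limit is negative for small $\eta$, so this event is negligible by~\eqref{eq:conc}. The lower tail is the same. Next, whatever $\cN$ is, compactness gives $c>0$ such that $\E\ln G_N^{\otimes2}(R_{12}=r)\le-cN$ whenever $N\in\cN$ is large and $\dist(r,\cK)\ge\eps$. The overlap takes $N+1$ values, so~\eqref{eq:conc} shows that $\{\dist(R_{12},\cK)\ge\eps\}$ is negligible.

\emph{Concentration given the spins.} Let $k\ge1$. The event $\{\|W\|>3\}$ is negligible. We may therefore replace $\lambda^{-k}P_k$ by a bounded Lipschitz function $u_k$ that agrees with it on $[-3,3]$. Write
\begin{align*}
S(\sigma,\tau):=N^{-1}\sigma^{\mathsf T}u_k(W)\tau.
\end{align*}
The finite Gaussian family $(\hat g,(H_N(\sigma))_\sigma)$ is a linear function of a finite-dimensional standard Gaussian vector $\sg$ whose coordinates include the $\hat g_{ij}$. Thus $H_N(\sigma)=v(\sigma)\cdot\sg$, where $v(-\sigma)=v(\sigma)$ and
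\begin{align}\label{eq:vLip}
|v(\sigma)-v(\sigma')|^2=2N\big(\xi(1)-\xi(R(\sigma,\sigma'))\big)\le\xi'(1)\,|\sigma-\sigma'|^2.
\end{align}
A Lipschitz function acts on symmetric matrices with the same Lipschitz constant in the Hilbert--Schmidt norm. Hence $S(\sigma,\tau)$ is $CN^{-1/2}$-Lipschitz in $\sg$.

For a vector $w$, let $\pi_w$ be the probability measure with density proportional to
\begin{align*}
\exp\Big(-\frac12|\sg|^2+w\cdot\sg-2\ln Z_N(h)\Big).
\end{align*}
By Bayes' formula, the law of $\sg$ given $(\sigma,\tau)$ under $\mathbb Q$ is $\pi_{v(\sigma)+v(\tau)}$. Since $\ln Z_N(h)$ is convex in $\sg$, each $\pi_w$ is $1$-strongly log-concave. By the Bakry--\'Emery criterion~\cite{BGL14}, it satisfies the Poincar\'e inequality and the concentration inequality for Lipschitz functions with the standard Gaussian constants. Let $\bar S_N(\sigma,\tau)$ be the conditional mean of $S(\sigma,\tau)$. Then, for every pair,
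\begin{align}\label{eq:post}
\mathbb Q\big(|S(\sigma,\tau)-\bar S_N(\sigma,\tau)|>\eps\,\big|\,\sigma,\tau\big)\le2e^{-cN\eps^2}.
\end{align}

\emph{Equicontinuity of the mean.} For a Lipschitz function $f$ of $\sg$, the derivative of $\int f\,d\pi_w$ in a direction $w'$ is $\operatorname{Cov}_{\pi_w}(f,w'\cdot\sg)$. By the Poincar\'e inequality this is at most $\operatorname{Lip}(f)|w'|$ in absolute value. With~\eqref{eq:vLip} and the boundedness of $u_k$, we get
\begin{align*}
|\bar S_N(\sigma,\tau)-\bar S_N(\sigma',\tau')|\le CN^{-1/2}\big(|\sigma-\sigma'|+|\tau-\tau'|\big).
\end{align*}
The law $\mathbb Q$ is invariant under permutations of the sites. So $\bar S_N$ depends only on the frequencies of the four values of $(\sigma_i,\tau_i)$, that is, on the triple $(R(\sigma,\tau),m(\sigma),m(\tau))$. Two pairs whose triples are within $\eta$ differ, after a permutation, in at most $C\eta N$ sites. Thus $\bar S_N$ is a bounded $\frac12$-H\"older function of the triple, uniformly in $N$. Extend it to $[-1,1]^3$ with the same bounds.

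By the Arzel\`a--Ascoli theorem and a diagonal argument over $k$, there is a set $\cN$ along which these functions converge uniformly. Let $\phi_k(s)$ be the value of the limit at $(s,m_*,m_*)$. By~\eqref{eq:post} and the concentration of the magnetization, $\{|S(\sigma,\tau)-\phi_k(R(\sigma,\tau))|>\eps\}$ is negligible. Since $v$ is even, $\bar S_N(\sigma,-\tau)=-\bar S_N(\sigma,\tau)$. If $h=0$, then $m_*=0$ and every $(s,0,0)$ is a limit of attainable triples, so $\phi_k$ is odd.

Finally, repeat the argument for $S(\sigma,\sigma)$, conditioning on the single sample $\sigma$. The conditional density now contains $v(\sigma)\cdot\sg-\ln Z_N(h)$, and the conditional mean is a function of $m(\sigma)$. After shrinking $\cN$, this gives $d_k$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:IBP}}
\begin{proof}
Let $e_{ij}$ be the unit vector in the space of $p$-spin couplings that represents the linear form $\hat g_{ij}$. These vectors are orthonormal. Let $D_{ij}$ be the derivative along $(e_{ij}+e_{ji})/\sqrt{2N}$, so that Gaussian integration by parts reads $\E W_{ij}X=\E D_{ij}X$. With $E_{ij}$ the matrix units,
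\begin{align*}
D_{ij}W=\frac{E_{ij}+E_{ji}}N,\qquad D_{ij}H_N(\sigma)=\frac{\lambda(\sigma)}N\,\sigma_i\sigma_j,\qquad\lambda(\sigma):=\sqrt2\,\beta_p\,m(\sigma)^{p-2}.
\end{align*}
Write $P_k=P_k(W)$. Differentiating the generating function $\sum_kz^kP_k=(1-zW+z^2)^{-1}$ gives $D_{ij}P_k=\sum_{r+s=k-1}P_r(D_{ij}W)P_s$. We integrate by parts in
\begin{align*}
I:=\frac1N\E\big\la f_N\,(\sigma^a)^{\mathsf T}P_kW\sigma^b\big\ra_{V_N}=\frac1N\sum_{i,j}\E\,W_{ij}\big\la f_N\,(P_k\sigma^a)_i\,\sigma_j^b\big\ra_{V_N}.
\end{align*}
This is allowed because the last bracket is locally Lipschitz in $\hat g$, with a polynomially bounded gradient. There are three contributions.

The derivative of $P_k$ contributes the average of $f_N$ times
\begin{align*}
\frac1{N^2}\sum_{r+s=k-1}\Big(\Tr(P_r)\,(\sigma^b)^{\mathsf T}P_s\sigma^a+(\sigma^b)^{\mathsf T}P_rP_s\sigma^a\Big).
\end{align*}
By the semicircle law, $N^{-1}\Tr P_r\to0$ in $L^2$ for $r\ge1$. So this contribution is $\lambda^{k-1}\E\la f_NT_{k-1}^{ab}\ra_{V_N}+o(1)$, with $T_{-1}=0$.

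The derivative of $H_N$ in the Gibbs weights contributes
\begin{align*}
\lambda^k\,\E\Big\la f_N\Big(\sum_{c=1}^{n\ell}\lambda(\sigma^c)T_k^{ac}R_{cb}-n\sum_{c=n\ell+1}^{(n+1)\ell}\lambda(\sigma^c)T_k^{ac}R_{cb}\Big)\Big\ra_{V_N}.
\end{align*}
By Lemma~\ref{lem:rigid}, replacing $\lambda(\sigma^c)$ by $\lambda$ causes an error $o(1)$.

The derivative of $V_N$ in the weights is taken along $N^{-1}\sum_{i,j}(P_k\sigma^a)_i\sigma^b_j(e_{ij}+e_{ji})/\sqrt{2N}$. This vector has norm at most $\sqrt{2/N}\,\|P_k\|$. The contribution is therefore at most $2nL(V_N)\sqrt{2/N}\,\E\|P_k\|=o(1)$.

On the other hand, $P_kW=P_{k+1}+P_{k-1}$ gives $I=\E\la f_N(\lambda^{k+1}T_{k+1}^{ab}+\lambda^{k-1}T_{k-1}^{ab})\ra_{V_N}$. Cancel the terms with $T_{k-1}$ and divide by $\lambda^{k+1}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:ident}}\label{subsec:ident}
Since $\phi_k$ is the same for all subextensive perturbations, we may compute it with one whose overlaps are known. The next lemma supplies such a perturbation for each non-negative $q\in\cK$, whether or not $q$ belongs to $\supp\mu$. For a probability measure $\nu$ on $[0,1]$, set
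\begin{align}\label{eq:half}
\nu^{(q)}:=\tfrac12\,\nu|_{[0,q)}+\tfrac12\,\nu([0,q))\,\delta_q+\nu|_{[q,1]}.
\end{align}
Its distribution function is $\alpha_\nu/2$ on $[0,q)$ and $\alpha_\nu$ on $[q,1]$.

\begin{lem}\label{lem:calib}
Let $q\in\cK\cap[0,1]$. Along an infinite subset of $\cN$ there is a subextensive sequence of perturbations of two copies under which
\begin{align*}
(R_{12},R_{13},R_{24},R_{14},R_{23})\overset{d}{\longrightarrow}(q,\,s,\,s,\,s\wedge q,\,s\wedge q),\qquad\text{where } s\sim\mu^{(q)}.
\end{align*}
\end{lem}

\begin{proof}
Take $q_N\to q$ as in~\eqref{eq:cheap}. We may assume $q_N\ge0$, by symmetry if $h=0$ and because $q>0$ if $h\ne0$. Choose finitely supported measures $\nu=\nu_N\to\mu$, each with an atom at $1$. Then $\nu^{(q_N)}\to\mu^{(q)}$ weakly.

\emph{The interpolation.} Let $(w_x)$ be the weights of an independent Ruelle cascade, indexed by the leaves $x$ of a tree, whose overlap $x\cdot x'$ has law $\nu^{(q_N)}$ and satisfies $x\cdot x=1$. We use two standard properties; see~\cite{PT07} and~\cite[Chapters~2 and~4]{Pan13b}. Suppose that $X_x$ is a fixed Lipschitz function of independent Gaussian vectors attached to the vertices on the path from the root to $x$. Then $\E\ln\sum_xw_xe^{X_x}$ is given by the Parisi recursion. Moreover, reweighting $w_x$ by $e^{X_x}$ does not change the averaged law of $x\cdot x'$.

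For $j,j'\in\{1,2\}$, let $\rho_{jj'}(s)=s$ if $j=j'$, and $\rho_{jj'}(s)=s\wedge q_N$ otherwise. Let $\Theta(r):=r\xi'(r)-\xi(r)$. Take independent centered Gaussian processes $y$ and $(z_i^1,z_i^2)$, $i\le N$, on the leaves, with
\begin{align*}
\E z_i^j(x)z_i^{j'}(x')=\xi'\big(\rho_{jj'}(x\cdot x')\big),\qquad\E y(x)y(x')=\sum_{j,j'}\Theta\big(\rho_{jj'}(x\cdot x')\big).
\end{align*}
Put $Y:=\sum_{i,j}z_i^j(x)\sigma_i^j$. For $t\in[0,1]$, give each $(\sigma^1,\sigma^2,x)$ with $R_{12}=q_N$ the weight
\begin{align*}
w_x\exp\Big(\sum_{j=1,2}\big(\sqrt t\,H_N(\sigma^j)+hNm(\sigma^j)\big)+\sqrt{1-t}\,Y+\sqrt{tN}\,y(x)\Big).
\end{align*}
Let $Nf(t)$ be the expected logarithm of the total weight. Let $\la\cdot\ra_t$ be the corresponding average over two samples $(\sigma^1,\sigma^2,x)$ and $(\sigma^3,\sigma^4,x')$. Integration by parts gives
\begin{align}\label{eq:GT}
f'(t)=-\frac12\sum_{j,j'}\E\big\la\Delta\big(R_{j,2+j'},\rho_{jj'}(x\cdot x')\big)\big\ra_t,\qquad\Delta(u,r):=\xi(u)-u\xi'(r)+\Theta(r).
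\end{align}
The one-sample terms vanish because $R_{jj'}=\rho_{jj'}(1)$. Since $\xi$ is strictly convex on $[-1,1]$, the continuous function $\Delta$ is non-negative and vanishes only for $u=r$.

At $t=1$ the spins decouple from the cascade, and
\begin{align*}
f(1)=\frac2N\E\ln Z_N(h)+\frac1N\E\ln G_N^{\otimes2}(R_{12}=q_N)+\int_0^1s\xi''(s)\alpha_\nu(s)\,ds.
\end{align*}
At $t=0$ we drop the constraint $R_{12}=q_N$, and the sites decouple. Above level $q_N$ the two fields have independent increments, so the recursion gives a sum of two copies of $\Phi_\nu$. Below that level the fields coincide, and $2\Phi_\nu$ solves the differential equation in~\eqref{eq:PDE} with $\alpha_\nu/2$ in place of $\alpha_\nu$. Hence $f(0)\le2\Phi_\nu(0,h)$. By~\eqref{eq:cheap} and (F1),
\begin{align*}
0\le f(0)-f(1)\le2\cP(\nu_N,h)-2F(h)+o(1)=o(1).
\end{align*}
As $f'\le0$, we can choose $t=t_N\to1$ with $f'(t_N)\to0$. By~\eqref{eq:GT}, $R_{j,2+j'}-\rho_{jj'}(x\cdot x')\to0$ in probability under $\E\la\cdot\ra_t$. The law of $x\cdot x'$ under $\E\la\cdot\ra_t$ is $\nu^{(q_N)}$. This proves the stated convergence.

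\emph{The cost.} Let $w'$ be the probability weights proportional to $w_xe^{\sqrt{tN}y(x)}$, and set
\begin{align*}
X:=(\sqrt t-1)\big(H_N(\sigma^1)+H_N(\sigma^2)\big)+\sqrt{1-t}\,Y.
\end{align*}
The marginal of $\la\cdot\ra_t$ on $(\sigma^1,\sigma^2)$ is the perturbation of $G_N^{\otimes2}$ by $V_N:=\ln\sum_xw'_xe^X$ on $\{R_{12}=q_N\}$, with $V_N=-\infty$ elsewhere. We may take $L(V_N)^2=4(1-\sqrt t)^2N\xi(1)=o(N)$. Let $\la\cdot\ra_*$ be the average under $G_N^{\otimes2}(\,\cdot\mid R_{12}=q_N)\otimes w'$. Taking a marginal does not increase relative entropy, so the relative entropy in $\cC(V_N)$ is at most
\begin{align*}
\la X\ra_t-\ln\la e^X\ra_*-\ln G_N^{\otimes2}(R_{12}=q_N)\le\la X\ra_t-\la X\ra_*-\ln G_N^{\otimes2}(R_{12}=q_N).
\end{align*}
We have $\E\max|H_N|\le CN$ and $\E\la Y\ra_*=0$. Integration by parts gives $\E\la Y\ra_t\le CN\sqrt{1-t}$. With~\eqref{eq:cheap} and $t_N\to1$, the expectation of the right side is $o(N)$.
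\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ident}]
The set $\cK\cap[0,1]$ is non-empty. Fix $q$ in it, and use the perturbation of Lemma~\ref{lem:calib}. Lemma~\ref{lem:rigid} applied to $R_{13}$ shows that $\supp\mu\subseteq\supp\mu^{(q)}\subseteq\cK$. Apply Lemma~\ref{lem:IBP} with $\ell=2$, $n=1$ and $f_N=1$, first for $(a,b)=(1,2)$ and then for $(a,b)=(1,1)$. In the limit,
\begin{align*}
\phi_{k+1}(q)&=qd_k+\phi_k(q)-\int\big[\phi_k(s)(s\wedge q)+\phi_k(s\wedge q)\,s\big]\,d\mu^{(q)}(s),\\
d_{k+1}&=d_k+q\phi_k(q)-\int\big[\phi_k(s)\,s+\phi_k(s\wedge q)(s\wedge q)\big]\,d\mu^{(q)}(s).
\end{align*}
By~\eqref{eq:half}, the first integral equals $\int\phi_k(s)(s\wedge q)\,d\mu+\phi_k(q)\int(s\vee q)\,d\mu$. The second equals $\int s\phi_k(s)\,d\mu+q\phi_k(q)$. Therefore
\begin{align*}
\phi_{k+1}(q)=qd_k+\chi(q)\phi_k(q)-\int\phi_k(s)(s\wedge q)\,d\mu(s),\qquad d_{k+1}=d_k-\int s\phi_k(s)\,d\mu(s).
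\end{align*}
These are the recursions~\eqref{eq:rec} at $q$ and at $1$, and they involve $\phi_k$ only on $\cK\cap[0,1]$. Since $\phi_0=\varphi_0$ and $d_0=\varphi_0(1)$, induction on $k$ proves the lemma on that set. Negative points of $\cK$ occur only when $h=0$, and then both $\phi_k$ and $\varphi_k$ are odd.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Linear response: proof of Theorem~\ref{thm:C}}\label{sec:response}
In this section $G_N$, $\la\cdot\ra$ and $\mu$ refer to $h=0$, and $t:=Nh_N^2$. We add the field in many pieces of bounded strength. The pieces already added form a subextensive perturbation, so each new piece acts on the same Ruelle cascade. The next lemma treats one piece. Let $Y(\sigma):=N^{-1/2}\sum_iz_i\sigma_i$, where the $z_i$ are standard Gaussians independent of everything else.

\begin{lem}\label{lem:block}
Suppose that $\beta_2\ne0$. For every subextensive sequence $(V_N)$ and every $T>0$,
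\begin{align*}
\limsup_{N\to\infty}\E\Big(\ln\big\la e^{\sqrt T\,Y}\big\ra_{V_N}-\frac{\chi_0T}2\Big)_+\le\ln3+\sqrt T.
\end{align*}
\end{lem}

\begin{proof}
Let $f(x):=1+2e^{-\chi_0T/2}\cosh x$. The expectation in the lemma is at most $\E\ln\la f(\sqrt TY)\ra_{V_N}$. Since $f\ge1$, replacing $f$ by $f\wedge M$ changes this by at most $\E(f(\sqrt Tz_1)-M)_+$, which vanishes as $M\to\infty$. On $[1,M]$ we approximate the logarithm by polynomials. The $n$-th moment of $\la(f\wedge M)(\sqrt TY)\ra_{V_N}$ is the expectation of a continuous function of $(R_{ab})_{a,b\le n}$. As $f$ is even, this function is invariant under $R_{ab}\mapsto\eps_a\eps_bR_{ab}$.

By Theorem~\ref{thm:A}(iii), $\E\ln\la f(\sqrt TY)\ra_{V_N}$ therefore converges to the same functional of the Ruelle array of $\mu$. By the Parisi recursion and approximation of $\mu$ by finitely supported measures, the limit is $\Psi(0,0)$, where
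\begin{align*}
\partial_s\Psi+\frac T2\big(\partial_x^2\Psi+\alpha(s)(\partial_x\Psi)^2\big)=0,\qquad\Psi(1,x)=\ln f(x).
\end{align*}
As in~\cite{AC15b,JT16}, let $B$ be a Brownian motion, and let $dX_s=T\alpha(s)u_s\,ds+\sqrt T\,dB_s$ with $X_0=0$ and $u_s:=\partial_x\Psi(s,X_s)$. It\^o's formula gives
\begin{align*}
\Psi(0,0)=\E\Big[\ln f(X_1)-\frac T2\int_0^1\alpha(s)u_s^2\,ds\Big].
\end{align*}
Now $\ln f(x)\le\ln3+(|x|-\chi_0T/2)_+$. Since $|u|\le(1+u^2)/2$ and $\int_0^1\alpha\,ds=\chi_0$,
\begin{align*}
|X_1|-\frac{\chi_0T}2\le\frac T2\int_0^1\alpha(s)u_s^2\,ds+\sqrt T\,|B_1|.
\end{align*}
Hence $\Psi(0,0)\le\ln3+\sqrt T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:C}(i)]
\emph{Reduction to a Gaussian field.} Set $A(y):=\ln\la\exp(h_N\sum_iy_i\sigma_i)\ra$. By gauge symmetry, $\Lambda_N$ has the law of $A(\eta)$ for independent uniform signs $\eta_i$. We have $|\partial_iA|\le|h_N|$ and $|\partial_i^3A|\le C|h_N|^3$. Condition on the couplings. By the Efron--Stein inequality, $A(\eta)$ and $A(z)$ have variance at most $Ct$. Replacing one coordinate at a time shows that their means differ by at most $CN|h_N|^3$. Thus $\E|A(\eta)-A(z)|=o(t)$, and it suffices to treat $\Lambda:=\ln\la e^{\sqrt t\,Y}\ra$.

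\emph{The mean.} For $0\le u\le t$, integration by parts and Jensen's inequality give $\cC(\sqrt u\,Y)\le2u=o(N)$. By Remark~\ref{rem:sharp}, $\E\la|R_{12}|\ra_{\sqrt uY}\to1-\chi_0$ uniformly in $u\le t$. Therefore
\begin{align}\label{eq:lower}
\E\Lambda=\frac12\int_0^t\big(1-\E\la R_{12}\ra_{\sqrt uY}\big)\,du\ge\frac{\chi_0t}2-o(t).
\end{align}

\emph{The upper tail.} Fix $T>0$. Write $\sqrt t\,Y$ as a sum of $\lfloor t/T\rfloor$ independent copies of $\sqrt T\,Y$ and an independent remainder of variance less than $T$. Add them one at a time. Each full step increases the log partition function by $\ln\la e^{\sqrt TY'}\ra_V$, where $Y'$ is a new copy and $\cC(V)\le2t$. Lemma~\ref{lem:block} holds for every subextensive sequence, so it holds uniformly over the steps. The positive part of the remaining increment has mean at most $\ln(1+e^{T/2})$. Summing,
\begin{align*}
\limsup_{N\to\infty}\frac1t\E\Big(\Lambda-\frac{\chi_0t}2\Big)_+\le\frac{\ln3+\sqrt T}T.
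\end{align*}
Let $T\to\infty$. Together with~\eqref{eq:lower} and $|x|=2x_+-x$, this gives $\Lambda/t\to\chi_0/2$ in $L^1$.

\emph{The magnetization.} For $\eps,\delta>0$, the Gibbs probability of $\{m/h_N\ge\chi_0+\eps\}$ at field $h_N$ is at most
\begin{align*}
e^{-\delta t(\chi_0+\eps)}\,\frac{Z_N((1+\delta)h_N)}{Z_N(h_N)}=\exp\Big(t\Big(-\delta\eps+\frac{\chi_0\delta^2}2+o_P(1)\Big)\Big).
\end{align*}
This tends to zero in probability when $\delta$ is small. The lower tail follows in the same way with the field $(1-\delta)h_N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:C}(ii)]
Since $G_N$ is even, $\Lambda_N=\ln(1+X)$ with $X:=\la\cosh(h_NNm)\ra-1\ge0$. The measure $\E G_N$ is uniform. So $\E X=\cosh^N(h_N)-1=t/2+O(t^2)$, and $\E X^2=O(t^2)$ by Jensen's inequality. Now use $X-X^2/2\le\ln(1+X)\le X$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The SKFI phase diagram: proof of Theorem~\ref{thm:B}}\label{sec:SKFI}
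We first determine the maximizers in~\eqref{eq:chen}. The argument rests on the sign of $\partial_x^3\Phi_\nu$, which is known in its non-strict form; see, e.g.,~\cite[Proposition~3.1]{Lop26b}.

\begin{lem}\label{lem:concave}
The function $r\mapsto F(\sqrt r)$ is strictly concave on $[0,\infty)$.
\end{lem}

\begin{proof}
Fix $\nu$ and let $w:=\partial_x^3\Phi_\nu$. Differentiating~\eqref{eq:PDE} three times gives
\begin{align*}
\partial_sw+\frac{\xi''}2\,\partial_x^2w+\xi''\alpha_\nu(\partial_x\Phi_\nu)\,\partial_xw+3\xi''\alpha_\nu(\partial_x^2\Phi_\nu)\,w=0.
\end{align*}
This is a linear equation with bounded coefficients. We have $w(s,0)=0$, and $w(1,x)<0$ for $x>0$. The associated diffusion, started at $x>0$, stays positive until time $1$ with positive probability. The Feynman--Kac formula with killing at $0$ then gives $w(0,x)<0$ for $x>0$.

Thus $\partial_x\Phi_\nu(0,\cdot)$ is strictly concave on $[0,\infty)$ and vanishes at $0$. So $\partial_x\Phi_\nu(0,x)/x$ is strictly decreasing, which means that $r\mapsto\cP(\nu,\sqrt r)$ is strictly concave. An attained minimum of strictly concave functions is strictly concave, and (F1) completes the proof.
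\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:B}]
With $r=\gamma^2u^2$, the function in~\eqref{eq:chen} becomes $F(\sqrt r)-r/(2\gamma)$. By Lemma~\ref{lem:concave} it has a unique maximizer in $[0,\gamma^2]$. By~\eqref{eq:macro} its right derivative at $0$ is $(\chi_0-1/\gamma)/2$. So the maximizer is $0$ exactly when $\gamma\le1/\chi_0$. This proves the statement about $\Omega(\gamma)$. Chen's theorem then gives $|m(\sigma)|\to m_\gamma$ in probability in the SKFI model.

Suppose that $m_\gamma=0$. The SKFI Gibbs measure is $G_N^{V_N}$ with $h=0$ and $V_N=\gamma Nm^2/2\ge0$. The cost is at most $\E\la V_N\ra_{V_N}=o(N)$. Since $V_N$ is even, Theorem~\ref{thm:A}(iii) gives the result.

Suppose that $m_\gamma>0$. Take $h=\gamma m_\gamma$ and
\begin{align*}
V_N(\sigma):=\frac{\gamma N}2\big(m(\sigma)-m_\gamma\big)^2+\ln\theta(m(\sigma)),
\end{align*}
where $\theta(u)$ equals $1$, $\frac12$ or $0$ according as $u$ is positive, zero or negative. Let $\tilde Z_N$ and $\tilde G_N$ be the SKFI partition function and Gibbs measure. As $\tilde G_N$ is even,
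\begin{align*}
G_N^{V_N}=2\theta(m)\,\tilde G_N,\qquad\la e^{V_N}\ra=\frac{e^{\gamma Nm_\gamma^2/2}\,\tilde Z_N}{2Z_N(\gamma m_\gamma)}.
\end{align*}
By~\eqref{eq:chen}, $\E\ln\la e^{V_N}\ra=o(N)$. The concentration of $|m|$ gives $\E\la V_N\ra_{V_N}\le o(N)$. Hence $(V_N)$ is subextensive. By Theorem~\ref{thm:A}(ii), the overlap array under $G_N^{V_N}$ converges to the Ruelle array of $\mu_{\gamma m_\gamma}$. A sample from $\tilde G_N$ is a sample from $G_N^{V_N}$ multiplied by an independent uniform sign, and the theorem follows.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\begin{thebibliography}{FMPP99}
\bibitem[AC98]{AC98} M.~Aizenman and P.~Contucci. On the stability of the quenched state in mean-field spin-glass models. \emph{J. Stat. Phys.} 92, 1998.
\bibitem[AC15a]{AC15a} A.~Auffinger and W.-K.~Chen. On properties of Parisi measures. \emph{Probab. Theory Related Fields} 161, 2015.
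\bibitem[AC15b]{AC15b} A.~Auffinger and W.-K.~Chen. The Parisi formula has a unique minimizer. \emph{Comm. Math. Phys.} 335, 2015.
\bibitem[AL26a]{AL26a} P.~M.~Aronow and P.~Lopatto. Overlap structure of mixed even $p$-spin models. arXiv:2609.17442.
\bibitem[AL26b]{AL26b} P.~M.~Aronow and P.~Lopatto. Quantitative Parisi formulas and fluctuations in the Sherrington--Kirkpatrick model. arXiv:2609.09103.
\bibitem[BGL14]{BGL14} D.~Bakry, I.~Gentil, and M.~Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem[Che14]{Chen14} W.-K.~Chen. On the mixed even-spin Sherrington--Kirkpatrick model with ferromagnetic interaction. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 50, 2014.
\bibitem[Che17]{Chen17} W.-K.~Chen. Variational representations for the Parisi functional and the two-dimensional Guerra--Talagrand bound. \emph{Ann. Probab.} 45, 2017.
\bibitem[DK26]{DK26} P.~S.~Dey and T.~Kang. Fluctuations of the free energy of the Sherrington--Kirkpatrick model with ferromagnetic interaction. arXiv:2608.25362.
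\bibitem[DW23]{DW23} P.~S.~Dey and Q.~Wu. Mean field spin glass models under weak external field. \emph{Comm. Math. Phys.} 402, 2023.
\bibitem[FMPP99]{FMPP99} S.~Franz, M.~M\'ezard, G.~Parisi, and L.~Peliti. The response of glassy systems to random perturbations: a bridge between equilibrium and off-equilibrium. \emph{J. Stat. Phys.} 97, 1999.
\bibitem[GG98]{GG98} S.~Ghirlanda and F.~Guerra. General properties of overlap probability distributions in disordered spin systems. Towards Parisi ultrametricity. \emph{J. Phys. A} 31, 1998.
\bibitem[Gue03]{Gue03} F.~Guerra. Broken replica symmetry bounds in the mean field spin glass model. \emph{Comm. Math. Phys.} 233, 2003.
\bibitem[JT16]{JT16} A.~Jagannath and I.~Tobasco. A dynamic programming approach to the Parisi functional. \emph{Proc. Amer. Math. Soc.} 144, 2016.
\bibitem[Lop26a]{Lop26a} P.~Lopatto. Replica symmetry up to the de Almeida--Thouless line in the Sherrington--Kirkpatrick model. arXiv:2604.11921.
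\bibitem[Lop26b]{Lop26b} P.~Lopatto. Full replica symmetry breaking in the Sherrington--Kirkpatrick model. arXiv:2607.11756.
\bibitem[MP91]{MP91} M.~M\'ezard and G.~Parisi. Replica field theory for random manifolds. \emph{J. Physique I} 1, 1991.
\bibitem[MPV87]{MPV87} M.~M\'ezard, G.~Parisi, and M.~A.~Virasoro. \emph{Spin Glass Theory and Beyond}. World Scientific, 1987.
\bibitem[Pan13a]{Pan13a} D.~Panchenko. The Parisi ultrametricity conjecture. \emph{Ann. of Math.} 177, 2013.
\bibitem[Pan13b]{Pan13b} D.~Panchenko. \emph{The Sherrington--Kirkpatrick Model}. Springer, 2013.
\bibitem[Pei26a]{Pei26a} Y.~R.~Pei. Vertical and reentrant ferromagnetic boundaries below the Nishimori point. arXiv:2609.37479.
\bibitem[Pei26b]{Pei26b} Y.~R.~Pei. Upper deviations of the Sherrington--Kirkpatrick free energy: the fifth-order law and the onset of constrained Parisi measures. arXiv:2610.06480.
\bibitem[PT07]{PT07} D.~Panchenko and M.~Talagrand. Guerra's interpolation using Derrida--Ruelle cascades. arXiv:0708.3641.
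\bibitem[SK75]{SK75} D.~Sherrington and S.~Kirkpatrick. Solvable model of a spin-glass. \emph{Phys. Rev. Lett.} 35, 1975.
\bibitem[Tal06]{Tal06} M.~Talagrand. The Parisi formula. \emph{Ann. of Math.} 163, 2006.
\bibitem[Tal11]{Tal11} M.~Talagrand. \emph{Mean Field Models for Spin Glasses, Volume II}. Springer, 2011.
\bibitem[Ton02]{Ton02} F.~L.~Toninelli. About the Almeida--Thouless transition line in the Sherrington--Kirkpatrick mean-field spin glass model. \emph{Europhys. Lett.} 60, 2002.
\bibitem[Tou80]{Tou80} G.~Toulouse. On the mean field theory of mixed spin glass-ferromagnetic phases. \emph{J. Physique Lett.} 41, 1980.
\end{thebibliography}
\end{document}
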